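# ONE HORIZON HEAD FOR ALL LARGE BUDGETS: ARBITRARY ORDER, EXACT SAMPLING AND A HÖLDER-1/2 THRESHOLD FOR UNIFORM-STEP FLOWS ON THE TORUS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Semigroup Riemannian Transport Flow (SRTF) generates crystals with a field $a+\tau b$ whose heads never see the step length $\tau$. Its analysis identifies $b$ with a Taylor coefficient $b_\star$ and bounds the truncation error of $K$ uniform steps by $O(K^{-2})$. We ask how far this rate can be improved by changing $b$ alone. We work on the coordinate torus, with Gaussian-smeared data and with $a$ equal to the exact flow-matching velocity. **There is no order barrier:** for every $P$, one smooth head, possibly large and not permutation-equivariant, has error $O(K^{-P})$. **The error can vanish:** for every $\alpha<1/2$, arbitrarily close to $b_\star$ there is an equivariant head, analytic in space and $\alpha$-Hölder in time, that reproduces the exact flow map at every sufficiently large $K$. **The exponent $1/2$ is sharp:** for every nonuniform crystal law and all smearing widths outside a discrete set, each head that is spatially $C^1$-close to $b_\star$ and Hölder in time with exponent above $1/2$ has error at least $cK^{-2}$ for almost all $K$. The improvements depend on the grid: for nonuniform data, every head has error at least $cK^{-2}$ on some slightly warped grid. The constructions are existence results and do not supply a training procedure.

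## 1 INTRODUCTION

Most few-step generators tell the network how long the step is. SRTF (Anonymous, 2027) withholds this information. Its step from time $t$ to time $t-\tau$ is

$$z\;\longmapsto\; z-\tau\,a(z,t)-\tau^2\,b(z,t), \tag{1}$$

and one pair of heads serves every budget. That paper anchors $a$ to the flow-matching velocity $v_\star$ and shows that its semigroup loss selects $b_\star=-\tfrac12\mathrm D_tv_\star$ to leading order. Its Theorem 1 then bounds the truncation error of $K$ uniform steps by $O(K^{-2})$.

This rate looks unimprovable, since a step that is quadratic in $\tau$ cannot follow the cubic term of a trajectory. However, only the endpoint of the trajectory is used. For one large budget, the last step can simply undo the errors of the others. The difficulty is to serve infinitely many budgets with one continuous head. Their grids interlace densely, so a correction made for one budget is felt by infinitely many others.

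We show that this interference can be controlled, and we locate the regularity at which control is lost.

> **On uniform grids, second-order accuracy is a rigid property of the identified head's neighborhood above Hölder exponent 1/2 in time. Below that exponent, and away from that neighborhood, the rate can be beaten.**

**Contributions.** All results concern the coordinate torus, Gaussian-smeared data and $a=v_\star$. **(1)** Smooth heads attain every finite order with one evaluation per step (Theorem 1). **(2)** Heads arbitrarily close to $b_\star$, with any time regularity below $1/2$, are exact at all large budgets simultaneously (Theorem 2). **(3)** For nonuniform data and generic smearing width, no head near $b_\star$ with time regularity above $1/2$ improves on order two (Theorem 3). **(4)** For nonuniform data, no head improves on order two across all smooth warps of the grid (Proposition 1).

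## 2 RELATED WORK

**Corrections that see the step.** Shortcut models (Frans et al., 2025) and MeanFlow (Geng et al., 2025) take the horizon as an input. The Euler hypersolver of Poli et al. (2020) has the form (1), but its correction also receives the step size, and its guarantee is local. Modifying integrators (Chartier et al., 2007) reach any order by adding further powers of the step size to the field.

**Cancelling global error.** Effective-order methods (Butcher, 1969) cancel errors with extra maps at the two ends of the integration. Zhang (2026) builds third- and fourth-order terminal maps for flow samplers from additional evaluations. Obzherin & Khrulkov (2026) study how the choice among marginal-preserving velocities affects finite steps. The closest exactness result we know is that of Levy & Elad (2026). For Gaussian targets and each sufficiently large budget, they perturb the noise schedule so that the midpoint sampler reproduces the target.

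**Borrowed ideas.** Theorem 1 combines asymptotic error expansions (Gragg, 1965) with the return method of control theory (Coron, 1992). Compensating for an unknown scalar by Lie brackets is the idea behind composite pulses and ensemble control (Brown et al., 2004; Li & Khaneja, 2006). Here that scalar is the step size. Theorems 2 and 3 draw on the classical theory of Riemann sums. Continuous even functions can have all their Riemann sums zero (Besicovitch, 1961; Bateman & Chowla, 1963), whereas Möbius inversion recovers sufficiently regular even functions from those sums (Loxton & Sanders, 1980). The Fourier estimate in Theorem 3 is Bernstein's.

**Positioning.** We keep the velocity, the grid and the number of evaluations fixed, allow non-Gaussian data, and use the same correction for all budgets. We know of no earlier arbitrary-order or exactness theorem under these constraints.

## 3 HOW ACCURATE CAN A HORIZON HEAD BE?

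**Setting.** Fix the composition and the lattice, so that a crystal with $n$ atoms is a point of $\mathbb T^N=(\mathbb R/\mathbb Z)^N$ with $N=3n$. Let $\nu$ be any probability measure on $\mathbb T^N$, for instance the orbit of one crystal under translations and permutations. The data density is $p_0=\nu*\mathcal N(0,\sigma^2I)$, with smearing width $\sigma>0$.

Under a uniform prior, the geodesic bridge (Chen & Lipman, 2024; Miller et al., 2024) is $z_t=z_0+tU$, where $U$ is uniform on $[-\frac12,\frac12]^N$ and independent of $z_0$. Hence

$$p_t(z)=\mathbb E\,p_0(z-tU),\qquad v_\star(z,t)=\mathbb E[U\,p_0(z-tU)]\,/\,p_t(z). \tag{2}$$

This velocity is bounded and real-analytic on $\mathbb T^N\times\mathbb R$, vanishes at $t=0$, and satisfies $\partial_tp_t+\operatorname{div}(p_tv_\star)=0$. If $\nu$ is invariant under global translations, SRTF's mean-subtracted velocity has the same four properties, and all our results apply to it as well.

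Let $\Phi_t$ be the flow of $v_\star$ with $\Phi_1=\mathrm{id}$, so that $\Phi_0$ maps the prior to $p_0$. The identified head is given by $b_\star(\Phi_t(y),t)=-\frac12\partial_t^2\Phi_t(y)$.

A *head* is a map $b:\mathbb T^N\times[0,1]\to\mathbb R^N$ such that $b$ and $D_zb$ are continuous. We write $\|b\|_{\alpha,r}$ for its norm in $C^\alpha([0,1];C^r(\mathbb T^N))$. The sampler $S_K[b]$ applies (1) with $a=v_\star$ and $\tau=h:=1/K$ at times $1,1-h,\dots,h$. Its worst-case and mean errors are

$$E_K(b)=\max_y\operatorname{dist}\big(S_K[b](y),\Phi_0(y)\big),\qquad \bar E_K(b)=\int\operatorname{dist}\big(S_K[b](y),\Phi_0(y)\big)\,dy .$$

The second is the quantity bounded in SRTF's Theorem 1. Our upper bounds concern $E_K$ and our lower bounds concern $\bar E_K$.

### 3.1 Beating order two

**Theorem 1 (Smooth heads of every order).** *For every $\nu$, $\sigma>0$ and $P\ge1$, there are a head $b\in C^\infty(\mathbb T^N\times[0,1])$, analytic in $z$, and a constant $C$ such that $E_K(b)\le CK^{-P}$ for all $K\ge1$.*

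The head depends on $P$ and may be large. It need not be permutation-equivariant, although Remark 1 gives an explicit equivariant head of order three. The next theorem keeps all the symmetries, stays near $b_\star$, and removes the error entirely.

**Theorem 2 (Exact heads near the identified one).** *For every $\nu$, $\sigma>0$, $\alpha\in(0,\frac12)$, $r\ge1$ and $\delta>0$, there are an integer $K_0$ and a head $b$, analytic in $z$, such that*

$$\|b-b_\star\|_{\alpha,r}\le\delta\qquad\text{and}\qquad S_K[b]=\Phi_0\quad\text{for every }K\ge K_0 .$$

*The head is equivariant under every isometry of $\mathbb T^N$ under which $v_\star$ is equivariant. It is mean-free if $v_\star$ is.*

### 3.2 Where order two is optimal

**Theorem 3 (Rigidity above exponent 1/2).** *Let $\nu$ be nonuniform. For every $\sigma$ outside a discrete subset of $(0,\infty)$ there are $\delta,c>0$ with the following property. Suppose that $\|b-b_\star\|_{0,1}\le\delta$ and that $b$ is $\alpha$-Hölder in $t$, uniformly in $z$, for some $\alpha>\frac12$. Then*

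$$\bar E_K(b)\ge cK^{-2}$$

*for all $K$ outside a set $\mathcal K$ with $\sum_{K\in\mathcal K}1/K<\infty$. In particular, $\mathcal K$ has density zero.*

The Hölder constant of $b$ may be arbitrarily large. Theorem 2 shows that the exponent cannot be lowered below $\frac12$, and Theorem 1 shows that closeness to $b_\star$ cannot be dropped.

Both constructions rely on the grid. A *warp* is a smooth increasing diffeomorphism $\omega$ of $[0,1]$, and it defines the grids $t_k=\omega(k/K)$.

**Proposition 1 (Warped grids).** *Let $\nu$ be nonuniform and $\sigma>0$. For every head $b$ there is a warp, arbitrarily close to the identity in $C^1$, whose grids give mean error at least $cK^{-2}$ for some $c>0$ and all large $K$.*

### 3.3 Why it works

Write the sampler's state at time $k/K$ as $\Phi_{k/K}(y^k)$, with $y^K=y$. The sampler is exact when $y^0=y$. Describe the head by the field $\beta$ in

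$$b=b_\star-(D\Phi_t\,\beta_t)\circ\Phi_t^{-1}. \tag{3}$$

In these coordinates,

$$K^2(y^0-y)=\sum_{k=1}^K\beta_{k/K}(y)+R_K[\beta](y), \tag{4}$$

where the nonlinear remainder $R_K[\beta]$ stays bounded as $K\to\infty$. Exactness therefore prescribes an unnormalized Riemann sum of $\beta$ for every $K$.

**The threshold comes from the spacing of fractions.** Budget $K$ has $K^{1-o(1)}$ nodes that no smaller budget visits, namely the reduced fractions with denominator $K$. A correction of size one can be shared among them at height about $K^{-1}$. Nodes of comparable budgets are about $K^{-2}$ apart. A bump of height $K^{-1}$ and width $K^{-2}$ has exactly Hölder-$\frac12$ scaling.

**A smooth head can sense the step through the state.** Running a field through the $\tau^2$ term for a fixed time displaces the state by an amount proportional to $h$. A head can create this displacement, apply a second field, and then undo the displacement. Expanding the second field about the displaced point produces every power of $h$.

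## 4 CONCLUSION

For smeared data on the torus, the cubic defect of a single SRTF step does not limit the accuracy of the uniform-step sampler. Errors at different times can be made to cancel, to any order with a smooth head and exactly with a Hölder head. Near the identified coefficient, and for generic smearing width, such cancellation is possible below exponent $\frac12$ and impossible above it.

Our heads are built from the exact flow, and we do not claim that the semigroup loss finds them. The constants and the threshold $K_0$ may be very large, so we give no guarantee at two to five steps. The lower bounds measure deviation from the flow map and are not distributional. The endpoint $\alpha=\frac12$ remains open, as does the existence of a smooth head, far from $b_\star$, that is exact at all large budgets.

## APPENDIX ROADMAP

Appendix A.1 derives (4) and bounds its remainder. Appendices A.2–A.5 prove Theorems 1–3 and Proposition 1, in that order. Maps are lifted to $\mathbb R^N$, and constants $C$ never depend on $K$. We write $\mu$, $\varphi$ and $d$ for the Möbius, totient and divisor-counting functions, and use the standard bounds $d(q)=q^{o(1)}$ and $\varphi(q)=q^{1-o(1)}$.

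## A THEORY: PROOFS

### A.1 The sampler in the frame of the flow

Dots denote derivatives in $t$. By (3), the step (1) with $\tau=h$ sends $\Phi_t(y)$ to

$$\big(\Phi_t-h\dot\Phi_t+\tfrac{h^2}2\ddot\Phi_t\big)(y)+D\Phi_t(y)\,u,\qquad u=h^2\beta_t(y).$$

Define $H$ by writing this point as $\Phi_{t-h}\big(y+u+H(y,t,h,u)\big)$, with $u$ treated as a free variable. The sampler becomes

$$y^{k-1}=y^k+u^k+H(y^k,kh,h,u^k),\qquad u^k=h^2\beta_{kh}(y^k), \tag{5}$$

and $S_K[b](y)=\Phi_0(y^0)$. The map $\Phi_0$ is bi-Lipschitz, so it suffices to estimate $y^0-y$.

The function $H$ is real-analytic and periodic in $y$. By compactness, for some $\rho\in(0,1)$ it extends to a bounded holomorphic function on the set where $|\operatorname{Im}y|$, $\operatorname{dist}(t,[0,1])$, $|h|$ and $|u|$ are below $3\rho$. On the corresponding set with $2\rho$, Taylor's formula gives

$$H=h^3g_t(y)+hA_t(y)u+O\big(|h|^4+|h|^2|u|+|u|^2\big),\qquad |\partial_uH|\le C(|h|+|u|), \tag{6}$$

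where $g_t=\frac16(D\Phi_t)^{-1}\partial_t^3\Phi_t$ and $A_t=(D\Phi_t)^{-1}D\dot\Phi_t$. Put $e=\int_0^1g_t\,dt$. Summing (5) gives (4), with

$$R_K[\beta](y)=\sum_{k=1}^K\big(\beta_{kh}(y^k)-\beta_{kh}(y)\big)+h^{-2}\sum_{k=1}^KH(y^k,kh,h,u^k). \tag{7}$$

A *strip* is a set $\{y\in\mathbb C^N/\mathbb Z^N:|\operatorname{Im}y|<s\}$, and $s$ is its half-width.

**Lemma 1 (Remainder).** ***(i)*** *For every head, $R_K[\beta]$ converges uniformly to*

$$R_\infty[\beta]=e+\int_0^1\Big(A_t\beta_t+D\beta_t\int_t^1\beta_s\,ds\Big)dt .$$

***(ii)*** *Let $\Omega'\subset\Omega$ be strips whose half-widths are at most $2\rho$ and differ by at least $\gamma\in(0,1]$, and let $K\ge C/\gamma$. If every $\beta_t$ is holomorphic and bounded by $1$ on $\Omega$, then the iterates are holomorphic on $\Omega'$, where*

$$|y^k-y|\le2h,\qquad |R_K[\beta]|\le C/\gamma .$$

*If $\beta$ and $\beta'$ are two such fields bounded by $\frac12$, then $|R_K[\beta]-R_K[\beta']|\le C\gamma^{-1}\sup|\beta-\beta'|$ on $\Omega'$. Here $C$ depends only on $v_\star$.*

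*Proof.* (i) By (5) and (6), $y^k-y=h\int_{kh}^1\beta_s(y)\,ds+o(h)$ uniformly. Substitute this and (6) into (7). Both sums become Riemann sums of continuous functions, up to $o(1)$.

(ii) Each step moves the state by at most $2h^2$, so the iterates stay within $2h\le\gamma/2$ of $y$. There Cauchy's estimate gives $|D\beta_t|\le C/\gamma$. Each term of the first sum in (7) is thus at most $Ch/\gamma$, and each value of $H$ is $O(h^3)$.

For the last claim, put $m=\sup|\beta-\beta'|$. If $m\ge\frac12$, the bound just proved suffices. Otherwise apply the Schwarz lemma to $\zeta\mapsto R_K[\beta+\zeta(\beta'-\beta)]-R_K[\beta]$ on the disc $|\zeta|<1/(2m)$, and evaluate at $\zeta=1$. ∎

### A.2 Theorem 1 (Smooth heads of every order)

Let $W_s$ be the Banach space of real periodic vector fields with

$$\sum_{k\in\mathbb Z^N}|\hat X(k)|\,(1+|k|)^s\,\exp(2\pi\rho|k|)<\infty .$$

For $s\ge0$, its scalar version is a Banach algebra of analytic functions, and differentiation maps $W_{s+1}$ boundedly into $W_s$. The Taylor coefficients of $H$ in $(h,u)$ lie in $C^\infty([0,1];W_s)$ for every $s$.

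We seek $\beta=B/\kappa$, with $B\in C^\infty([0,1];W_{P-1})$ and a small constant $\kappa>0$.

**Step 1 (error expansion).** Put $\lambda=h/\kappa$, so that $u=h\lambda B$. Then (5) reads $y^{k-1}=y^k+hf(y^k,kh)$, where

$$f(y,t)=\lambda B_t(y)+h^{-1}H\big(y,t,h,h\lambda B_t(y)\big).$$

By (6), the second term is analytic in the independent variables $(h,\lambda)$ and vanishes at $h=0$. Substituting $h=\kappa\lambda$ therefore gives $f=\sum_{m\ge1}\lambda^mf_m$, with each $f_m$ polynomial in $\kappa$ and $B_t(y)$. At $\kappa=0$ we have $f=\lambda B$.

Seek a formal solution $Y=y+\sum_{j\ge1}\lambda^jY_j(y,t)$ of $Y(t-h)=Y(t)+hf(Y(t),t)$, with $Y_j(y,1)=0$. Comparing powers of $\lambda$ gives

$$-\partial_tY_j=[\lambda^j]\,f(Y,t)-\sum_{i=2}^j\frac{(-1)^i\kappa^{i-1}}{i!}\,\partial_t^iY_{j-i+1}. \tag{8}$$

The first term on the right is a linear combination of expressions $D^lf_m[Y_{i_1},\dots,Y_{i_l}]$ with $m+i_1+\dots+i_l=j$. It involves at most $j-1$ spatial derivatives of $B$ and no spatial derivative of any $Y_i$. By induction, $Y_j\in C^\infty([0,1];W_{P-j})$ for $j\le P$, and $Y_j$ depends continuously and polynomially on $(\kappa,B)$.

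For fixed $\kappa>0$ and $B$, the series truncated at $j=P$ satisfies the recursion with a defect $O(h^{P+2})$ per step. The discrete Grönwall inequality yields

$$y^0=y+\sum_{j=1}^P\lambda^jY_j(y,0)+O(h^{P+1}). \tag{9}$$

It remains to arrange that $Y_j(\cdot,0)=0$ for $1\le j\le P$.

**Step 2 (a control that returns to its start).** At $\kappa=0$, the $Y_j$ are the Taylor coefficients in $\lambda$ of the solution of $-\dot Y=\lambda B_t(Y)$.

Let $\mathcal V$ consist of the $2N$ vector fields $\partial_i$ and $\frac{\sin2\pi y_i}{2\pi}\partial_i$. Choose disjoint open intervals $I_V\subset(0,1)$ and nonzero functions $\theta_V\in C_c^\infty(I_V)$, for $V\in\mathcal V$. The powers of $\theta_V$ are linearly independent on $I_V$. Hence there are $\chi_{V,j}\in C_c^\infty(I_V)$ with

$$\int\chi_{V,j}\,\frac{\theta_V^l}{l!}\,dt=\mathbf 1_{j=l}\qquad(0\le j,l<P).$$

For fields $X_{V,j}\in W_{P-1}$, set

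$$B_t=\sum_{V\in\mathcal V}\Big(-\dot\theta_V(t)\,V+\sum_{j=0}^{P-1}\chi_{V,j}(t)\,X_{V,j}\Big).$$

By Step 1, $\mathcal E(\kappa,X)=(Y_j(\cdot,0))_{j=1}^P$ is a continuous polynomial map into $\prod_{j=1}^PW_{P-j}$.

At $(\kappa,X)=(0,0)$, the flow equals $\exp(\lambda\theta_V(t)V)$ on $I_V$ and the identity elsewhere. So $\mathcal E(0,0)=0$. The first variation of its endpoint in the direction $X$ is

$$\lambda\sum_{V,j}\int\chi_{V,j}(t)\,\exp(\lambda\theta_V(t)V)^*X_{V,j}\,dt .$$

The pullback has the expansion $\exp(sV)^*X=\sum_l\frac{s^l}{l!}\operatorname{ad}_V^lX$, where $\operatorname{ad}_VX=DX\,V-DV\,X$. By the choice of $\chi_{V,j}$,

$$D_X\mathcal E(0,0)\,X=\Big(\sum_{V\in\mathcal V}\operatorname{ad}_V^{\,j}X_{V,j}\Big)_{j=0}^{P-1}. \tag{10}$$

**Step 3 (a bounded right inverse).** Let $Z\in W_{P-1-j}$. Assign each frequency $k\ne0$ to the first index $i$ that maximizes $|k_i|$. Divide that Fourier mode of $Z$ by $(2\pi\mathrm ik_i)^j$ and place it in $X_{\partial_i,j}$. Since $|k_i|\ge|k|/\sqrt N$, this gains $j$ derivatives and maps boundedly into $W_{P-1}$.

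For the constant mode, take $V=\frac{\sin2\pi y_i}{2\pi}\partial_i$. Then $\operatorname{ad}_V\partial_i=-\cos(2\pi y_i)\partial_i$ and $\operatorname{ad}_V^2\partial_i=\partial_i$. Thus $\partial_i=\operatorname{ad}_V^j(\operatorname{ad}_V^j\partial_i)$, and constants are also reached.

So (10) has a bounded right inverse $\mathcal R$. The map $Z\mapsto\mathcal E(\kappa,\mathcal RZ)$ has derivative equal to the identity at $(\kappa,Z)=(0,0)$. By the implicit function theorem, it has a zero for every small $\kappa$. Fix such a $\kappa>0$. Then (9) gives $E_K(b)=O(K^{-P-1})$ for large $K$, and enlarging the constant covers the remaining budgets. ∎

*Remark 1 (An explicit equivariant head of order three).* For smooth $\beta$, the convergence in Lemma 1(i) has rate $O(1/K)$, and

$$\sum_{k=1}^K\beta_{k/K}=K\int_0^1\beta_t\,dt+\tfrac12(\beta_1-\beta_0)+O(1/K).$$

Choose a smooth $\chi$ with $\chi(0)=-2$, $\chi(1)=0$, $\int\chi=0$ and $\int|\chi|$ small, and put $\beta_t=\chi(t)X$. The quadratic term of $R_\infty$ is $\frac12(\int\chi)^2DX\,X=0$. Hence $X=-(I+\int\chi A_t\,dt)^{-1}e$ gives error $O(K^{-3})$. This formula commutes with the symmetries of $v_\star$.

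### A.3 Theorem 2 (Exact heads near the identified one)

Choose $\eta\in(0,\frac1{10})$ so small that, with $\eta'=\eta+\eta^2/2$,

$$\alpha(2+\eta)<1-\eta'. \tag{11}$$

Note that $\eta<\eta'$ and $\eta'/(1+\eta)<\eta$.

Fix a smooth $\psi$ supported in $[-\frac14,\frac14]$, with $\psi(0)=1$, $|\psi|\le1$ and $\int\psi=0$. For $q\ge2$, put $w_q=q^{-2-\eta}$ and define

$$\xi_q(t)=\frac1{\varphi(q)}\sum_{\substack{1\le a<q\\ \gcd(a,q)=1}}\psi\Big(\frac{t-a/q}{w_q}\Big),\qquad \ell_q(t)=\psi\Big(\frac{t-1/q}{w_q}\Big).$$

The first profile spreads a correction over the new nodes of budget $q$. The second acts on its last step. Their effects on budget $K$ are recorded by

$$M_{K,q}=\sum_{k=1}^K\xi_q(k/K)-\mathbf 1_{q\mid K},\qquad L_{K,q}=\sum_{k=1}^K\ell_q(k/K).$$

*Block $j$* is the set of integers in $[2^j,2^{j+1})$.

**Lemma 2 (Interference between budgets).** ***(i)*** *If $K\le q^{1+\eta}$, then $M_{K,q}=0$. If also $q\nmid K$, both profiles vanish at every $k/K$.* ***(ii)*** *$|L_{K,q}|\le C$, and $\sum_{q\le K}|M_{K,q}|\le K^{o(1)}$.* ***(iii)*** *Bumps centered at distinct reduced fractions whose denominators lie in one block have disjoint supports.*

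*Proof.* (i) A node $k/K$ either equals $a/q$ or lies at distance at least $1/(qK)\ge w_q$ from it. A reduced fraction $a/q$ is a node exactly when $q\mid K$.

(ii) Comparing a sum with its integral, and using $\int\psi=0$, gives

$$\Big|\sum_{l\in\mathbb Z}\psi(x+ls)\Big|\le\int|\psi'|\qquad\text{for all }x\in\mathbb R,\ s>0. \tag{12}$$

This bounds $L_{K,q}$. Let $\psi_q$ be the $1$-periodization of $\psi(\cdot/w_q)$. By Möbius inversion,

$$\varphi(q)\,\xi_q(t)=\sum_{m\mid q}\mu(q/m)\sum_{a\bmod m}\psi_q(t-a/m).$$

Modulo $1$, the differences $k/K-a/m$ cover the subgroup of order $\operatorname{lcm}(K,m)$ exactly $\gcd(K,m)$ times. So (12) gives $|M_{K,q}|\le C\,d(q)\gcd(K,q)/\varphi(q)$. Grouping by the value of the gcd gives $\sum_{q\le K}\gcd(K,q)/q\le d(K)(1+\log K)$, and the claim follows.

(iii) The centers are at least $1/(qq')$ apart. This exceeds $\frac14(q^{-2}+q'^{-2})$ when $\frac12<q/q'<2$. ∎

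**Induction hypothesis.** Let $K_0=2^{j_0}$ be large, and let $\Omega_x$ be the strip of half-width $\rho(1+1/x)$. We construct

$$\beta_t=\sum_{q\ge K_0}\beta_t^{(q)},\qquad \beta^{(q)}_t=\xi_q(t)\,c_q+\ell_q(t)\,s_q ,$$

with $c_q$ and $s_q$ holomorphic, and real on real points. Set $c_q=s_q=0$ for $q<K_0$, and put $F_q=\sum_{m\mid q}c_m$. For $q$ in block $i$ we maintain

$$|F_q|\le q^\eta\ \text{ on }\Omega_{i-2/3},\qquad |s_q|\le q^{\eta'-1}\ \text{ on }\Omega_i . \tag{13}$$

Möbius inversion then gives

$$|c_q|\le d(q)\,q^\eta\le q^{\eta'},\qquad |\xi_qc_q|\le q^{\eta-1+o(1)}\le q^{\eta'-1}. \tag{14}$$

Here and below, the $o(1)$ terms do not depend on $K_0$, and inequalities that absorb them hold once $K_0$ is large.

Fix $K$ in block $j\ge j_0$, and let $\beta^<$ be the sum of all earlier blocks. By Lemma 2(iii), (13) and (14),

$$|\beta^<|\le\sum_{i\ge j_0}2\cdot2^{i(\eta'-1)}\le\tfrac14\qquad\text{on }\Omega_{j-1}.$$

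Every $q\ne K$ in block $j$ or later satisfies $q\nmid K$ and $K<2q\le q^{1+\eta}$. By Lemma 2(i), **budget $K$ sees only $\beta^<$ and $\beta^{(K)}$.**

Consecutive strips among $\Omega_{j-1},\Omega_{j-2/3},\Omega_{j-1/3},\Omega_j$ differ in half-width by at least $\rho/(3j^2)$. Lemma 1(ii) therefore applies to them with $1/\gamma=O(j^2)=K^{o(1)}$.

**Step 1 (spread the main correction).** On $\Omega_{j-2/3}$ define

$$F_K=-R_K[\beta^<]-\sum_{q<2^j}\big(M_{K,q}\,c_q+L_{K,q}\,s_q\big),\qquad c_K=F_K-\sum_{q\mid K,\ q<K}c_q .$$

All proper divisors of $K$ lie in earlier blocks. By Lemma 2(i), $M_{K,q}\ne0$ requires $q<K^{1/(1+\eta)}$, while $L_{K,q}\ne0$ requires either this or $q\mid K$. Lemma 1(ii), Lemma 2(ii), (13) and (14) give

$$|F_K|\le Cj^2+K^{\eta'/(1+\eta)+o(1)}+C\,d(K)+C\!\!\sum_{q<K^{1/(1+\eta)}}\!\!q^{\eta'-1}\;\le\;K^\eta .$$

This is the first half of (13), so (14) holds for $K$.

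Put $\tilde\beta=\beta^<+\xi_Kc_K$, which is bounded by $\frac12$. By construction, $\sum_k\tilde\beta_{k/K}=-R_K[\beta^<]$. Let $\tilde y^k$ be the iterates for $\tilde\beta$. By (4) and Lemma 1(ii), on $\Omega_{j-1/3}$ the remaining error is

$$\varepsilon(y):=K^2(\tilde y^0-y)=R_K[\tilde\beta]-R_K[\beta^<],\qquad |\varepsilon|\le Cj^2\sup|\xi_Kc_K|\le K^{\eta-1+o(1)}. \tag{15}$$

**Step 2 (finish in the last step).** On the grid of budget $K$, the profile $\ell_K$ equals $1$ at $t=h$ and vanishes at the other nodes. So $s_K$ does not affect $Y(y):=\tilde y^1$, the state before the last step.

On $\Omega_{j-1/3}$ we have $|Y-\mathrm{id}|\le2h$. Cauchy's estimate gives $|DY-I|\le Cj^2h\le\frac12$ on the strip halfway between $\Omega_{j-1/3}$ and $\Omega_j$. The contraction principle therefore yields a holomorphic map $Z:\Omega_j\to\Omega_{j-1/3}$ with $Y\circ Z=\mathrm{id}$. On real points $Y$ is injective, so there $Z=Y^{-1}$.

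For $x\in\Omega_j$, put $u_0=h^2\tilde\beta_h(x)$. Without $s_K$, the last step sends $x$ to $Z(x)+h^2\varepsilon(Z(x))$. With $s_K(x)=s$, it sends $x$ to $Z(x)$ precisely when

$$s=-\varepsilon(Z(x))-h^{-2}\big[H(x,h,h,u_0+h^2s)-H(x,h,h,u_0)\big].$$

By (6), the right side is a $\frac12$-contraction of the ball $|s|\le2\sup|\varepsilon|$. Its fixed point $s_K(x)$ is holomorphic in $x$ and real on real points. By (15), $|s_K|\le K^{\eta'-1}$. This completes (13) and gives $y^0=y$ at budget $K$. No later term changes that budget.

**Step 3 (regularity).** Work on the strip of half-width $\rho$. By Lemma 2(iii), the sum over block $j$ is bounded by $C2^{j(\eta'-1)}$, and its time derivative is bounded by $C2^{j(\eta'-1)}2^{j(2+\eta)}$. Its $\alpha$-Hölder norm in time is thus at most

$$C\,2^{j(\eta'-1+\alpha(2+\eta))}.$$

By (11), the sum of these bounds over $j\ge j_0$ converges and tends to zero as $j_0\to\infty$. Cauchy's estimates give the same conclusion for $\|\beta\|_{\alpha,r+1}$. By (3), $b$ is analytic in $z$, and $\|b-b_\star\|_{\alpha,r}\le\delta$ for large $K_0$.

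Finally, any isometry under which $v_\star$ is equivariant commutes with $\Phi_t$ and with each uniquely defined operation above. So $b$ is equivariant under it. If $v_\star$ takes values in a linear subspace, then $\Phi_t-\mathrm{id}$ does too, and $H$ lies in that subspace whenever $u$ does. By induction, all $c_q$ and $s_q$ take values there on real points, and hence so does $b$. ∎

### A.4 Theorem 3 (Rigidity above exponent 1/2)

**Lemma 3 (The leading error does not vanish).** *If $\nu$ is nonuniform, then $e\not\equiv0$ for all $\sigma$ outside a discrete subset of $(0,\infty)$.*

*Proof.* The velocity (2), its flow and $e$ depend real-analytically on $\sigma>0$. It suffices to show that $e\not\equiv0$ for one $\sigma$.

Let $k_0$ be the least norm of a nonzero frequency of $\nu$. Put

$$Q(z)=\sum_{|k|=k_0}\hat\nu(k)\exp(2\pi\mathrm i\,k\cdot z),\qquad \epsilon=\exp(-2\pi^2\sigma^2k_0^2).$$

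As $\sigma\to\infty$, we have $p_0=1+\epsilon Q+o(\epsilon)$ in every $C^r$ norm. By (2), $v_\star=\epsilon v^1+o(\epsilon)$ for a smooth field $v^1$, and the continuity equation gives $\operatorname{div}v^1=-\partial_t\,\mathbb E\,Q(z-tU)$.

Moreover, $\Phi_t=\mathrm{id}+O(\epsilon)$ in $C^1$ and $\partial_t^3\Phi_t=\epsilon\,\partial_t^2v^1+o(\epsilon)$. Therefore

$$6e=\epsilon\,\big(\partial_tv^1(\cdot,1)-\partial_tv^1(\cdot,0)\big)+o(\epsilon).$$

For $|k|=k_0$, the divergence of the bracket has Fourier coefficient

$$-\hat\nu(k)\;\mathbb E\big[(2\pi k\cdot U)^2\,\big(1-\cos(2\pi k\cdot U)\big)\big].$$

The expectation is positive, so $e\not\equiv0$ for large $\sigma$. ∎

*Proof of Theorem 3.* Fix $\sigma$ with $e\not\equiv0$. By (3), $\|\beta\|_{0,1}\le C\delta$, and $\beta$ is $\alpha$-Hölder in $t$, uniformly in $y$. For each $y$, write

$$\beta_t=\bar\beta+(t-\tfrac12)\Delta+f(t),\qquad \bar\beta=\int_0^1\beta_t\,dt,\qquad \Delta=\beta_1-\beta_0 .$$

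The function $f$ has mean zero and extends to a periodic $\alpha$-Hölder function. Apply Parseval's identity to $f(\cdot+\frac1{4M})-f$, and then the Cauchy–Schwarz inequality. Uniformly in $y$, this gives

$$\sum_{M\le|m|<2M}|\hat f(m)|\le C_b\,M^{1/2-\alpha}.$$

The Fourier series of $f$ thus converges absolutely, and $T_K:=\sum_{k=1}^Kf(k/K)=K\sum_{j\ne0}\hat f(jK)$. Since $\alpha>\frac12$ and $d(m)=m^{o(1)}$,

$$\sum_{K\ge1}\frac{|T_K|}K\le\sum_{m\ne0}d(|m|)\,|\hat f(m)|\le C_b' .$$

Integrate over $y$. It follows that the budgets with $\|T_K\|_{L^1}>\frac18\|e\|_{L^1}$ have a finite sum of reciprocals. Place them in $\mathcal K$.

By (4) and Lemma 1(i), uniformly in $y$,

$$K^2(y^0-y)=K\bar\beta+\tfrac12\Delta+R_\infty[\beta]+T_K+o(1).$$

For $\delta\le1$ we have $|\frac12\Delta+R_\infty[\beta]-e|\le C\delta$. Choose $\delta$ so that $C\delta\le\frac12\|e\|_{L^1}$.

If $\bar\beta\not\equiv0$, the $L^1$ norm of the right side tends to infinity outside $\mathcal K$. If $\bar\beta\equiv0$, it is at least $\frac14\|e\|_{L^1}$ for all large $K\notin\mathcal K$. Finally, $|y^0-y|=O(h)$, so for large $K$ this norm is the distance on the torus. Add finitely many small budgets to $\mathcal K$, and use that $\Phi_0$ is bi-Lipschitz. ∎

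### A.5 Proposition 1 (Warped grids)

*Proof.* We first show that $g\not\equiv0$. Otherwise, analyticity gives $\partial_t^3\Phi_t\equiv0$ for all real $t$. The velocity along each trajectory is then affine in $t$ and bounded, hence constant. It vanishes at $t=0$, so $\Phi_0=\mathrm{id}$ and $p_0$ is uniform. A Gaussian has no vanishing Fourier coefficient, so $\nu$ is uniform, a contradiction.

For a warp $\omega$, put $m=\omega'\circ\omega^{-1}$. Every smooth positive function, rescaled so that $\int_0^1dt/m=1$, arises in this way. The steps are $\tau_k=t_k-t_{k-1}=h\,m(t_k)+O(h^2)$. Equation (5) holds with $(kh,h)$ replaced by $(t_k,\tau_k)$. Summing it gives, uniformly in $y$,

$$K(y^0-y)\to\int_0^1m\,\beta_t\,dt,\qquad\text{and, if }\beta\equiv0,\qquad K^2(y^0-y)\to\int_0^1m^2g_t\,dt .$$

If $\beta\not\equiv0$, choose a smooth $\chi$ with $\int\chi\beta_t\,dt\not\equiv0$, and take $m$ proportional to $1+\epsilon\chi$. If $\beta\equiv0$, choose $\chi$ with $\int\chi g_t\,dt\not\equiv0$, and take $m^2$ proportional to $1+\epsilon\chi$. In each case the relevant limit is a nonzero continuous field for all but at most one small $\epsilon$. The mean error is then of order $K^{-1}$ or $K^{-2}$ respectively, and $\omega\to\mathrm{id}$ in $C^1$ as $\epsilon\to0$. ∎
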